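# Competing with Group-Neutral Policies under Biased Feedback, with More Groups than Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits whose feedback carries an unknown bias that depends on the group of the chosen candidate. When groups are intersections of protected attributes, their number $m$ can exceed the horizon $T$, and most groups may never produce feedback. We show that the bias can be corrected without being estimated. We assume i.i.d. slates of $n$ candidates, known population shares, and a finite policy class $\Pi$. The benchmark is any *neutral* policy in $\Pi$: one that selects groups in proportion to their shares and whose selections are equally good in every group.

For bounded rewards and arbitrary bounded additive biases, we obtain true regret $\tilde O(\sqrt{n(T+m)\ln|\Pi|})$. The number of groups is thus added to the horizon in the usual bound for unbiased feedback. For an arbitrary increasing distortion in each of $m$ equal-sized groups, we obtain $\tilde O(\sqrt{nT\ln|\Pi|}+n^2\sqrt m\ln|\Pi|)$, with true rewards measured on a percentile scale. For fixed $n$ and $|\Pi|$, both bounds are optimal up to logarithmic factors. If equal-sized groups with additive biases are assumed only to have equal average rewards, the corresponding optimal rate is $\min\{T,T^{2/3}+\sqrt m\}$.

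> *No one knows his place in society, his class position or social status.*
> John Rawls

## 1 Introduction

A lender or an employer learns whom to select from evaluations of the people selected before. If those evaluations are prejudiced, a bandit algorithm will learn the prejudice. Schumann, Lang, Mattei, and Dickerson [2022] proposed a way out: assume that the groups are equal in truth, and measure regret on the true reward, which is never observed. Their algorithm estimates a bias term for each group and subtracts it. They state a $T^{2/3}$ regret bound for a linear model, and leave intersectional groups and changing group membership open.

Intersectionality is a basic obstacle to that approach. Each new attribute multiplies the number of groups, and the bias of a group that has never been selected cannot be estimated. A second obstacle is that prejudice need not be additive. It may penalize failure more heavily in one group, or discount excellence in another. We therefore ask whether a bias has to be learned in order to be corrected.

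Under a suitable reading of "the groups are equal," it does not. Let two policies play a game in which their selections are compared only when they belong to the same group. Each comparison is weighted by the inverse of that group's share. The bias cancels in every comparison, and *if one player is neutral, its expected payoff is exactly the true regret of the other*. Same-group pairs appear after about $\sqrt m$ rounds, by the birthday paradox. We show how to learn this game from such rare pairs while paying for exploration.

**Running Example.** A lender records thirty binary attributes that could attract prejudice. Suppose they divide applicants into about $10^9$ equally likely groups. After ten million loans, fewer than one percent of the groups have received one. Yet, under proportional selection, tens of thousands of pairs of borrowers share a group. The lender has a collection of scoring rules, some of which predict repayment and some of which predict the prejudice of its loan officers. Our algorithms use the same-group pairs to tell these apart.

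**Contributions.** Throughout, slates are i.i.d., shares are known, and $\Pi$ is finite. Group membership may change every round, and candidates on the same slate may be dependent.

1. For bounded additive bias, the true regret against any neutral policy in $\Pi$ is $O(\sqrt{n(T+m\ln T)\ln|\Pi|})$. This matches the standard unbiased bound, up to a constant, whenever $m\ln T\le T$. A version holds for biases linear in known features (Theorem 1).
2. For arbitrary increasing distortions, we give an algorithm whose decisions do not depend on the distortions at all. Its rank regret against neutral policies has the unbiased leading term up to logarithms. The groups contribute an additive term, of order $\sqrt m$ for equal shares and fixed $n,|\Pi|$. With Gaussian noise and a neutral optimal policy in $\Pi$, this also bounds the true regret (Theorem 2).
3. The $\sqrt m$ term is necessary (Theorem 3). For additive bias, equal shares, and fixed $n,|\Pi|$, sublinear worst-case regret is possible exactly when $m=o(T^2)$.
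4. Under the equal-averages assumption of Schumann et al., with additive bias and equal shares, the groups again cost an additive $\sqrt m$ (Theorem 4).

## 2 Related Work

Bandits with group-biased feedback were introduced by Schumann et al. [2022], where every group owns at least two of the arms. Gaucher, Carpentier, and Giraud [2022] study a linear bandit with two groups and a scalar bias, identified through the geometry of the actions. They prove that $T^{2/3}$ is the worst-case rate. Both papers estimate the bias.

Grazzi et al. [2022] are closest to our second result. Following Kearns, Roth, and Wu [2017], they seek the candidate with the best rank within their own group. For linear feedback and one candidate from each of $m$ groups, with independent and absolutely continuous contexts, they obtain regret $\tilde O(m^3+\sqrt{dT})$ in dimension $d$. They estimate the reward distribution of every group. We need no linearity, continuity, or independence within a slate, but we need a neutral benchmark in a finite class. These models are not nested. To our knowledge, no earlier bound for group-biased bandits is nontrivial when $m\ge T$.

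The premise that groups are equal in truth is discussed by Friedler et al. [2016]. Kleinberg and Raghavan [2018] and Blum and Stangl [2020] show that fairness constraints can then improve true utility. Mehrotra, Pradelski, and Vishnoi [2022] treat intersectional bias in one-shot selection, where all biased scores are visible. Diana and Tolbert [2023] correct intersectional bias using an unbiased sample, which we do not have.

Other bandit models address different difficulties. Krishnamurthy et al. [2018] allow a confounder common to all arms, and Faw et al. [2025] allow bias that evolves with past selections. Blum and Lykouris [2020] and Ling and Ziani [2026] study regret on overlapping groups with unbiased feedback. Appendix A credits the techniques we use.

## 3 Preliminaries

In each round $t\le T$, the agent sees a slate $x_t=(x_{t,1},\dots,x_{t,n})$ of candidates and pulls an arm $a_t$. It earns the true reward $r_{t,a_t}$ but observes only the feedback $y_t=y_{t,a_t}$. The pairs $(x_t,r_t)$ are i.i.d. copies of a pair $(x,r)$ with unknown law. Each candidate has a visible group $g(x_i)\in[m]$. The shares
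$$p_g=\frac1n\sum_{i=1}^n\Pr[g(x_i)=g]>0$$
are known. If arms have fixed groups, $p_g$ is the fraction of arms in group $g$.

A policy maps slates to arms. The agent has a finite class $\Pi$, and $n,T,|\Pi|\ge2$. Put
$$L=\ln|\Pi|,\qquad \ell=\ln(10|\Pi|^2mT^2).$$
A subscript $\pi$ refers to the arm recommended by $\pi$, as in $r_\pi$ and $g_\pi$. Let $V(\pi)=\mathbb E r_\pi$.

Functions of policies extend linearly to distributions $Q$ on $\Pi$, and we write $f(Q)$ or $\langle Q,f\rangle$. When an algorithm holds a distribution $Q_t$, we write $\bar q_{t,i}$ for the mass of the policies recommending arm $i$. The symbol $\mathbb E_t$ conditions on everything before round $t$. All $O(\cdot)$ constants are absolute.

### 3.1 Two Models of Societal Bias

**Additive bias.** Here
$$y_{t,i}=r_{t,i}+\psi_t\cdot\varphi(x_{t,i}),\qquad r_{t,i},\,y_{t,i}\in[-1,1].$$
The vectors $\psi_1,\dots,\psi_T\in\mathbb R^D$ are unknown and fixed in advance. The feature map $\varphi$ is known and satisfies $\|\varphi\|^2\le M$. We assume that $\bar\varphi\cdot\varphi\equiv1$ for some vector $\bar\varphi$, and that the features are normalized on the population:
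$$\frac1n\sum_i\mathbb E[\varphi(x_i)\varphi(x_i)^\top]=I. \tag{1}$$
For general features, this normalization requires knowing their population second moments. It implies $\|\bar\varphi\|=1$ and $D\le M$.

The main case is *group bias*, where $\varphi$ is the indicator vector of the group $g$ divided by $\sqrt{p_g}$. Then every group has its own offset, $D=m$, and $M=1/\min_g p_g$.

**Monotone bias.** Here $y_{t,i}=h_g(r_{t,i})$ for $g=g(x_{t,i})$. The functions $h_1,\dots,h_m$ are unknown and strictly increasing. No continuity or boundedness is assumed. We again write $M=1/\min_g p_g$.

### 3.2 Regret against Neutral Policies

**Definition.** A policy $\pi$ is *neutral* if $g_\pi$ has law $p$ and is independent of $r_\pi$. It is *neutral in mean* if
$$\mathbb E[\varphi_\pi\varphi_\pi^\top]=I\qquad\text{and}\qquad\mathbb E[r_\pi\varphi_\pi]=V(\pi)\bar\varphi .$$

For group bias, the second condition is weaker than the first. It asks for proportional selection, with the same mean true reward among those selected from each group.

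Neutrality of the *optimal* policy follows from a natural form of equality. Suppose $r_i=f(x_i)+\xi_i$ with $\mathbb E[\xi_i\mid x]=0$. Suppose also that the pairs $(f(x_i),\xi_i)$ are exchangeable and jointly independent of the protected data $(g(x_i),\varphi(x_i))_{i\le n}$. The optimal policy maximizes $f$, breaking ties with independent randomness that we regard as part of the slate. The winning position is uniform and independent of the winning reward, and both are independent of the protected data. So this policy is neutral in both senses. If it belongs to $\Pi$, our bounds compare the agent with the best unconstrained policy.

For a benchmark $\pi^*\in\Pi$, the *true regret* is
$$R^*(T)=\mathbb E\sum_{t\le T}(r_{t,\pi^*}-r_{t,a_t}).$$

Under monotone bias the reward scale is not identified, since an increasing transformation of all true rewards can be absorbed into the $h_g$. We use the percentile scale of the benchmark's selections, $U(s)=\mathbb E\,\mathrm{sgn}(s-r_{\pi^*})$, and define the *rank regret*
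$$R^{\rm rank}(T)=\mathbb E\sum_{t\le T}\big(U(r_{t,\pi^*})-U(r_{t,a_t})\big).$$
The two regrets coincide when rewards take two values at distance one.

## 4 Group Neutral Contextual Bandits

### 4.1 Additive Bias

Let $u(\pi)=\mathbb E\varphi_\pi$ and $v_t(\pi)=\mathbb E[y_{t,\pi}\varphi_{t,\pi}]$. Neither definition refers to the unobserved true rewards.

**Lemma 1.** *If $\pi^*$ is neutral in mean, then for every policy $\pi$,*
$$v_t(\pi^*)\cdot u(\pi)-u(\pi^*)\cdot v_t(\pi)=V(\pi^*)-V(\pi).$$

*Proof.* Neutrality gives $u(\pi^*)=\mathbb E[\varphi_{\pi^*}\varphi_{\pi^*}^\top]\bar\varphi=\bar\varphi$ and $v_t(\pi^*)=V(\pi^*)\bar\varphi+\psi_t$. The first product is therefore $V(\pi^*)+\psi_t\cdot u(\pi)$, and the second is $V(\pi)+\psi_t\cdot u(\pi)$. ∎

The left side is antisymmetric in the two policies. Algorithm 1 plays this game against itself. It does not need to know which policies are neutral.

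**Algorithm 1: PairedWeights**

Set $\Lambda=1+\ln\max\{1,T/\sqrt D\}$, $S=T+D\Lambda$, $\eta=\sqrt{L/(nS)}$, and $t_0=\lceil\sqrt D+4nL\rceil$. Pull uniformly for the first $t_0$ rounds and give every policy weight one. In each later round:

1. Compute $\hat u_t(\pi)=\frac1{t-1}\sum_{s<t}\varphi_{s,\pi}$ and $\rho_t(\pi)=13\eta n\|\hat u_t(\pi)\|^2$.
2. Multiply each weight by $e^{-\eta\rho_t(\pi)}$. Let $Q_t$ be the normalized weights.
3. Pull arm $i$ with probability $\bar q_{t,i}$.
4. With $c_i=\varphi(x_{t,i})\cdot\hat u_t(Q_t)$, set
$$\hat c_i=|c_i|-\frac{\mathbb 1[a_t=i]}{\bar q_{t,a_t}}\big(|c_i|-c_iy_t\big),\qquad G_t(\pi)=\hat c_{\pi(x_t)}-y_t\,\varphi(x_{t,a_t})\cdot\hat u_t(\pi).$$
5. Multiply each weight by $\exp(\min\{\eta G_t(\pi),1\})$.

**Theorem 1.** *Under additive bias, let $\pi^*\in\Pi$ be neutral in mean. For group bias with arbitrary known shares, PairedWeights has*
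$$R^*(T)=O\Big(\sqrt{n(T+m\Lambda)L}\Big).$$
*For general features satisfying (1), it has $R^*(T)=O\big(\sqrt{nTL}+\Lambda\sqrt{nML\ln 2D}\big)$.*

*Proof Sketch.* When $t\ll D$, the vector $\hat u_t(\pi)$ is a poor estimate of $u(\pi)$. However, Lemma 1 needs it only in the directions $v_t(\pi')$, and there are at most $|\Pi|$ of these. For group bias, the dimension then enters only through the second moment of the gains. The penalty $\rho_t$ replaces the algorithm's second moment by that of the benchmark, which is about $n(1+D/t)$. Appendix B.1 gives the full proof. ∎

Low regret does not by itself imply that groups are selected proportionally. This guarantee can be added at constant cost.

**Corollary 1.** *For group bias, PairedWeights can be modified so that Theorem 1 still holds and, with probability at least $1-1/T$, the following is true in every round $t$. Given the past, the law of the selected group is within total variation distance $O\big(\sqrt{(\sqrt{m\ell}+\ell)/t}\big)$ of $p$.*

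### 4.2 Monotone Bias

Call $z=(g,y)$ the *record* of a pull. Suppose that $\kappa\ge1$ satisfies
$$\Pr[g_\pi=g]\le\kappa p_g\qquad\text{for all }\pi\in\Pi,\ g\in[m]. \tag{2}$$
This always holds with $\kappa=n$. Define
$$\delta(z,z')=\frac{\mathbb 1[g=g']\,\mathrm{sgn}(y-y')}{\kappa p_g},\qquad B(\pi,\pi')=\mathbb E\,\delta(z_\pi,z'_{\pi'}),$$
where the two records come from independent rounds. Then $B$ is antisymmetric and $|B|\le1$.

**Lemma 2.** *If $\pi^*$ is neutral, then $\kappa B(\pi^*,\pi)=\mathbb EU(r_{\pi^*})-\mathbb EU(r_\pi)$ for every $\pi$.*

*Proof.* Fix the second record $(g,h_g(s))$. The first record has group $g$ with probability $p_g$, independently of its true reward. Since $h_g$ preserves order, the conditional expectation of $\kappa\delta$ is $\mathbb E\,\mathrm{sgn}(r_{\pi^*}-s)=-U(s)$. Finally, $\mathbb EU(r_{\pi^*})=0$ by symmetry. ∎

This game is harder to learn than the previous one, because both sides of a comparison need feedback. Algorithm 2 compares each new record with the records of the preceding epoch.

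Put $K=200$, $J=340K$, and $\varepsilon(N)=\sqrt{n\ell(N+nM\ell)}/N$. Let $N_1$ be the least power of two with $\varepsilon(N_1)\le1/(8J)$. Divide the available rounds into epochs $I_1,I_2,\dots$ with lengths $N_{j+1}\in\{N_j,2N_j\}$, using each length at most twice and leaving fewer than $N_1$ rounds over. This is possible because every positive integer has a base-two expansion with digits $1$ and $2$. Set
$$\varepsilon_j=\varepsilon(N_j),\qquad\gamma_j=\frac{\varepsilon_j}n,\qquad\eta_j=\frac{\ell}{N_j\varepsilon_j},\qquad\tau_j=\frac1{16n\eta_j}.$$
Write $q_{t,i}$ for the probability of pulling arm $i$, $z_t=(g_t,y_t)$ for the observed record, and $W_t(\pi)=\mathbb 1[a_t=\pi(x_t)]/q_{t,a_t}$.

**Algorithm 2: SameGroupDuels$(\Pi,\kappa)$**

Pull uniformly in epoch 1 and in the leftover rounds. At the start of epoch $j\ge2$, reset all weights to one and compute
$$\tilde F_\pi(z)=\frac1{N_{j-1}}\sum_{s\in I_{j-1}}W_s(\pi)\,\delta(z,z_s),\qquad \tilde H_\pi(g)=\frac1{N_{j-1}}\sum_{s\in I_{j-1}}\frac{W_s(\pi)\mathbb 1[g_s=g]}{\kappa p_g},$$
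$$\Gamma_{j-1}(\pi)=\varepsilon_{j-1}+\frac{\gamma_{j-1}}{N_{j-1}}\sum_{s\in I_{j-1}}\frac1{q_{s,\pi}}.$$
Let $F_\pi$ and $H_\pi$ be $\tilde F_\pi$ and $\tilde H_\pi$ clipped to $[-\tau_j,\tau_j]$. In each round $t\in I_j$, with $Q_t$ the normalized weights:

1. Set $\gamma_{t,i}=\gamma_j+4\eta_jH_{Q_t}(g(x_{t,i}))$.
2. Pull arm $i$ with probability $q_{t,i}=(1-\sum_{i'}\gamma_{t,i'})\bar q_{t,i}+\gamma_{t,i}$.
3. Set $G_t(\pi)=W_t(\pi)F_{Q_t}(z_t)-W_t(Q_t)F_\pi(z_t)$.
4. Set $d_t(\pi)=\eta_jH_{Q_t}(g_{t,\pi})^2/q_{t,\pi}$ and $b_t(\pi)=4d_t(\pi)+J\gamma_j/q_{t,\pi}+5K\Gamma_{j-1}(\pi)$.
5. Multiply each weight by $\exp(\eta_j(G_t(\pi)+b_t(\pi)))$.

The full algorithm has two stages. It first runs SameGroupDuels$(\Pi,n)$ for $T_0=\min\{T,\lceil3M\ell\rceil\}$ rounds. It then discards every policy that recommended some group $g$ on more than $2T_0p_g$ of those slates. For the remaining rounds it runs SameGroupDuels on the survivors with $\kappa=4$, or pulls uniformly if there are none.

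**Theorem 2.** *Under monotone bias, for every neutral $\pi^*\in\Pi$, the two-stage algorithm has*
$$R^{\rm rank}(T)=O\Big(\sqrt{nT\ell}+n^2\ell\sqrt M\,\ln T\Big).$$
*For fixed slates, true rewards, and internal randomness, its pulls are the same for all $h_1,\dots,h_m$.*

*Suppose in addition that $r_i=f(x_i)+\xi_i$, where $|f|\le1$ and each $\xi_i$ is standard normal and independent of the slate, and that $\pi^*$ maximizes $f$ on every slate. Then $R^*(T)\le5R^{\rm rank}(T)$.*

*Proof Sketch.* The quantity $\Gamma_{j-1}(\pi)$ measures how poorly the last epoch explored $\pi$, and it bounds the error of $F_\pi$. The danger is that the algorithm moves to policies for which this error is large. We show that such policies lose, under $B$, to the last epoch's average play. The new average play cannot lose by much to anything, so by antisymmetry it was well explored on average. This gives a contracting recursion between epochs. Appendix B.2 gives the full proof. ∎

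Returning to the running example, the lender makes exactly the loans it would have made had its officers been unbiased.

## 5 Lower Bounds and Equal Averages

Without bias, regret $\Omega(\sqrt{nTL/\ln n})$ is unavoidable for some class of any prescribed size $|\Pi|\ge n$, when $T\ge nL$ and rewards lie in $\{0,1\}$ [Agarwal et al. 2012, Theorem 5.1]. Attaching independent group labels makes every policy in that construction neutral. The next theorem accounts for the remaining term.

**Theorem 3.** *Let $n\ge2$ and let $1\le k\le m/4$ be an integer. There is a class of $2^k$ policies such that every algorithm has*
$$R^*(T)=R^{\rm rank}(T)=\Omega\big(\min\{T,\sqrt{mk}\}\big)$$
*on some instance with $m$ equal shares and a constant offset for each group. In this instance $\pi^*$ is neutral and optimal on every slate, and all groups have the same average true reward.*

Thus, for equal shares and fixed $n$ and $|\Pi|$, the minimax regret against neutral policies is
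$$\tilde\Theta\big(\min\{T,\sqrt{T+m}\}\big)$$
in both models, with rank regret in the monotone one. Moreover, $m=o(T^2)$ implies $m\Lambda=o(T^2)$. So under additive group bias, sublinear worst-case regret is possible exactly when $m=o(T^2)$.

Schumann et al. assume instead that the groups have *equal averages* over all candidates, selected or not:
$$\frac1n\sum_i\mathbb E\big[r_i\mathbb 1[g(x_i)=g]\big]=p_gV_0\quad\text{for all }g\text{ and some unknown }V_0. \tag{3}$$
This does not make the optimal policy neutral. It changes the dependence on $T$, but not the dependence on $m$.

**Theorem 4.** *Under additive group bias with equal shares and assumption (3), there is an algorithm such that for every $\pi^*\in\Pi$, neutral or not,*
$$R^*(T)=O\Big((n^2L\Lambda)^{1/3}T^{2/3}+\sqrt{n(T+m\Lambda)L}\Big).$$
*For even $m\ge4$, every algorithm has worst-case regret $\Omega(\min\{T,T^{2/3}+\sqrt m\})$ under these assumptions, already with $n=4$ and $|\Pi|=2$.*

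The $T^{2/3}$ lower bound is a standard partial-monitoring argument. The new part is the dependence on $m$. Both theorems are proved in Appendix B.3.

## 6 General Discussion & Ethical Implications

Neutrality is an assumption about unobserved rewards, and adopting it is a judgment about the application. Our guarantees are only as good as the best neutral policy in $\Pi$. If the candidates' features are distorted differently in every group, a good neutral policy may itself need about $m$ parameters, and $L$ will reflect this. For general additive features, neutrality also fails when selection on merit changes the second moments of $\varphi$. Theorem 1 therefore does not cover every instance of the linear model of Schumann et al.

The algorithms read protected attributes and require population shares. Fine intersections can identify individuals, and using them may be restricted by law. Correct decisions also do not reveal which groups were treated unfairly. When $m\gg T$, most groups have produced no feedback at all, so these methods cannot replace an audit of the evaluations.

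Our results are statistical. The algorithms enumerate $\Pi$, the constants in Algorithm 2 are large, and we report no experiments.

## 7 Conclusion & Future Research

With known shares and a neutral benchmark in a finite class, comparisons within groups are enough to compete on true rewards. For equal shares and fixed $n$ and $|\Pi|$, the price of $m$ unknown biases is an additive $\sqrt m$ up to logarithms, whether they are offsets or arbitrary increasing distortions.

Several questions remain. Our upper and lower bounds on this additive term differ by powers of $n$ and, for monotone bias, by a further factor $\sqrt L$. We do not know the optimal rate when shares are unknown. It would also be useful to have oracle-efficient algorithms, and to allow distortions that react to past selections.

## A Additional Related Research

**Paired statistics.** The payoff $B$ is a stratified rank statistic in the tradition of van Elteren [1960]. Using pairs to learn about a distribution or a nuisance parameter that cannot itself be estimated is familiar from Goldreich and Ron [2000], Robins et al. [2008], and Kong and Valiant [2018].

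**Bandit techniques.** Our updates build on EXP4 [Auer et al. 2002] and the variance bonus of EXP4.P [Beygelzimer et al. 2011]. The penalty in Algorithm 1 is related to the second-order corrections of Steinhardt and Liang [2014]. Antisymmetric games between policies and self-play appear in dueling bandits [Dudík et al. 2015; Sui et al. 2017], where the agent can request a comparison. The invariant that poorly explored policies must be bad is due to Agarwal et al. [2014]. We extend it to a game whose policies need not be totally ordered. The $T^{2/3}$ lower bound follows the pattern of Cesa-Bianchi et al. [2006] and Gaucher et al. [2022].

## B Proofs

We first record a deterministic bound for exponential weights.

**Lemma 3.** *Start from unit weights. In each round, multiply them by $e^{-\eta\rho_t}$, let $Q_t$ be the normalized weights, and then multiply them by $e^{\min\{\eta G_t,1\}}$. For any real functions $\rho_t,G_t$ and every $\pi$,*
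$$\sum_t\min\{G_t(\pi),1/\eta\}\le\frac L\eta+\sum_t\Big(G_t(Q_t)+\eta\langle Q_t,G_t^2\rangle+\rho_t(\pi)-\rho_t(Q_t)\Big).$$
*This remains true if policies other than $\pi$ are discarded between rounds. Moreover, $\min\{G,1/\eta\}\ge G-\eta G_+^2/4$.*

*Proof.* The first multiplication changes the logarithm of the total weight by $-\ln\langle Q_t,e^{\eta\rho_t}\rangle$. By Jensen's inequality this is at most $-\eta\rho_t(Q_t)$. The second changes it by at most $\eta G_t(Q_t)+\eta^2\langle Q_t,G_t^2\rangle$, because $e^{\min\{s,1\}}\le1+s+s^2$ for all real $s$. Discarding policies only lowers it. It starts at no more than $L$ and ends at no less than the logarithm of the weight of $\pi$. The last claim follows from $s-1\le s^2/4$. ∎

### B.1 Additive Bias

**Proof of Theorem 1.** The initial rounds cost at most $2\min\{T,t_0\}=O(\sqrt D+\sqrt{nLT})$. All sums below are over $t>t_0$. Note that $\sum_t1/(t-1)\le\Lambda$.

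*Moments.* The variable $\hat c_i$ is unbiased for $c_iy_{t,i}$ whenever some policy recommends $i$. Hence
$$\mathbb E_tG_t(\pi)=v_t(\pi)\cdot\hat u_t(Q_t)-\hat u_t(\pi)\cdot v_t(Q_t),\qquad \mathbb E_tG_t(Q_t)=0. \tag{4}$$
Let $A_t=\langle Q_t,\|\hat u_t\|^2\rangle$. By (1) and Jensen's inequality,
$$\mathbb E_t\sum_ic_i^2\le nA_t,\qquad\mathbb E_t\big(\varphi(x_{t,a_t})\cdot\hat u_t(\pi)\big)^2\le n\|\hat u_t(\pi)\|^2 .$$
Since $\hat c_i$ is a difference of two nonnegative terms, its second moment given the slate is at most $c_i^2+4c_i^2/\bar q_{t,i}$. Also $\hat c_i\le|c_i|$. Therefore
$$\mathbb E_t\langle Q_t,G_t^2\rangle\le12nA_t,\qquad\mathbb E_tG_t(\pi^*)_+^2\le2nA_t+2n\|\hat u_t(\pi^*)\|^2.$$
Neutrality in mean gives $\mathbb E\|\hat u_t(\pi^*)\|^2\le1+D/(t-1)$. Take expectations in Lemma 3. The total coefficient of $\eta nA_t$ is $12+\frac12-13<0$, so
$$\mathbb E\sum_tG_t(\pi^*)\le L/\eta+14\eta nS=15\sqrt{nLS}. \tag{5}$$

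*Estimation error.* Lemma 1 and (4) give
$$V(\pi^*)-V(Q_t)\le\mathbb E_tG_t(\pi^*)+\max_\pi\, v_t(\pi^*)\cdot\big(u(\pi)-\hat u_t(\pi)\big)+\max_\pi\, v_t(\pi)\cdot\big(\hat u_t(\pi^*)-u(\pi^*)\big). \tag{6}$$
Each maximum is over $|\Pi|$ centered averages of $k=t-1$ i.i.d. variables.

In the first, $v_t(\pi^*)\cdot\varphi=V(\pi^*)+\psi_t\cdot\varphi$ lies in an interval of length $4$. Hoeffding's maximal inequality bounds the expectation by $\sqrt{8L/k}$.

For the second, note that $\|v_t(\pi)\|^2\le n$. Indeed, for any unit vector $\theta$, we have $(\theta\cdot v_t(\pi))^2\le\mathbb E\sum_i(\theta\cdot\varphi(x_i))^2=n$.

Under group bias, $v_t(\pi)\cdot\varphi$ takes the value $\mathbb E[y_{t,\pi}\mathbb 1[g_{t,\pi}=g]]/p_g\in[-n,n]$ on group $g$. Thus each centered summand $Z$ has $|Z|\le2n$ and $\mathbb EZ^2\le\|v_t(\pi)\|^2\le n$. Since $k\ge4nL$, the number $\lambda=\sqrt{L/(nk)}$ is at most $1/(2n)$, and so $\mathbb Ee^{\lambda Z}\le e^{\lambda^2n}$. The expected maximum is at most $L/(\lambda k)+\lambda n=2\sqrt{nL/k}$. Summing (6) and using (5) proves the first claim.

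For general features, let $C=\sum_{s\le k}\varphi_{s,\pi^*}\varphi_{s,\pi^*}^\top$. Symmetrization and the maximal inequality for Rademacher sums bound the expected second maximum by $\frac2k\sqrt{2nL\,\mathbb E\lambda_{\max}(C)}$. For a sum $C$ of independent positive semidefinite $D\times D$ matrices of norm at most $M$, the matrix Chernoff bound gives
$$\mathbb E\lambda_{\max}(C)\le(e-1)\lambda_{\max}(\mathbb EC)+M\ln D$$
[Tropp 2015, Theorem 5.1.1]. Here $\mathbb EC=kI$. Summing over $t$ and using $D\le M$ proves the second claim. ∎

**Proof of Corollary 1.** Diakonikolas et al. [2017, Theorem 2] give a test that distinguishes a known law on $[m]$ from every law at total variation distance at least $\epsilon$. For error probability $e^{-\ell}$, it uses $O((\sqrt{m\ell}+\ell)/\epsilon^2)$ samples.

Before each round $t>t_0$, apply it to $(g_{s,\pi})_{s<t}$ for every $\pi$, with the smallest $\epsilon$ that this sample size permits. Skip the test if that $\epsilon$ is at least one. Discard rejected policies, and pull uniformly if none remain.

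With probability at least $1-1/T$, no test errs. Then $\pi^*$ survives and every survivor meets the stated bound, as does any mixture of survivors. Uniform pulls have group law exactly $p$.

By Lemma 3, the proof of Theorem 1 applies to the variant that never discards $\pi^*$. The two runs differ with probability at most $1/T$, which changes the regret by at most $2$. ∎

### B.2 Monotone Bias

We first analyze one run of SameGroupDuels under (2). The definitions give
$$\gamma_j=\eta_j\Big(1+\frac{nM\ell}{N_j}\Big),\qquad n\eta_j\le\varepsilon_j\le\frac1{8J},\qquad\eta_{j+1}\le\eta_j,\qquad\varepsilon_j\le2\varepsilon_{j+1}. \tag{7}$$
Minimality of $N_1$ gives $\varepsilon_1>1/(16J)$, and hence $N_1=O(n\ell\sqrt M)$.

We always have $|\tilde F_\pi(g,y)|\le\tilde H_\pi(g)$ and $|F_\pi(g,y)|\le H_\pi(g)\le\tau_j$. Consequently $\sum_i\gamma_{t,i}\le\varepsilon_j+\frac14\le\frac12$, and
$$q_{t,i}\ge\max\big\{\bar q_{t,i}/2,\ \gamma_j,\ 4\eta_jH_{Q_t}(g(x_{t,i}))\big\}. \tag{8}$$
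The bound $q_{t,i}\ge\gamma_j$ also holds in epoch 1. Thus $\varepsilon_j\le\Gamma_j(\pi)\le2$ in every epoch.

For bounded adapted variables $Z_t\le1$, the inequality $e^s\le1+s+s^2$ and Markov's inequality give, with probability at least $1-e^{-\ell}$,
$$\sum Z_t\le\sum\mathbb E_t[Z_t+Z_t^2]+\ell. \tag{9}$$
If $0\le Z_t\le1$, applying this to $Z_t$ and to $-Z_t/2$ gives, respectively,
$$\sum Z_t\le2\sum\mathbb E_tZ_t+\ell,\qquad\sum\mathbb E_tZ_t\le2\sum Z_t+4\ell. \tag{10}$$
Lemmas 4 and 5 use at most $8|\Pi|^2mN_j$ concentration bounds in epoch $j$, each failing with probability at most $e^{-\ell}$. We state both lemmas on the event that none fails.

**Lemma 4.** *The functions $F_\pi,H_\pi$ built from epoch $j$ satisfy, for all $\pi,\pi'$,*
$$\big|\mathbb EF_\pi(z_{\pi'})-B(\pi',\pi)\big|\le K\Gamma_j(\pi),\qquad n\eta_{j+1}\sum_gp_gH_\pi(g)^2\le K\Gamma_j(\pi),$$
*where the expectation is over a fresh record.*

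*Proof.* Fix $\pi$ and drop it and the index $j$ from the notation. We have $\mathbb E_sW_s^2=\mathbb E_s[1/q_{s,\pi}]$, $\ell/(\gamma N)\le\varepsilon$, and $\ell/N\le\varepsilon/2$. Apply the second part of (10) to $\gamma/q_{s,\pi}$, and then the first part to $\gamma^2W_s^2$. This gives
$$\frac\gamma N\sum_s\mathbb E_sW_s^2\le2\Gamma,\qquad\frac\gamma N\sum_sW_s^2\le5\Gamma. \tag{11}$$

*Accuracy before clipping.* Let $\bar\delta(z)=\mathbb E\,\delta(z_{\pi'},z)$. By (2), $|\bar\delta|\le1$. The variables $W_s\bar\delta(z_s)$ have conditional mean $B(\pi',\pi)$, and their average is $\mathbb E\tilde F(z_{\pi'})$. Applying (9) to $\pm\gamma W_s\bar\delta(z_s)$ yields
$$|\mathbb E\tilde F(z_{\pi'})-B(\pi',\pi)|\le2\Gamma+\varepsilon\le3\Gamma. \tag{12}$$

*Size.* Fix $g$. Let $X_s=W_s\mathbb 1[g_s=g]$ and $S_g=\sum_sX_s^2$. We have $\mathbb E_sX_s\le\kappa p_g$, and $e^{a-a^2/2}\le1+a$ for $a\ge0$. So for each $\lambda>0$, with probability at least $1-e^{-\ell}$,
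$$\sum_sX_s\le N\kappa p_g+\lambda S_g/2+\ell/\lambda.$$
Use this for $\lambda=2^{-i}\sqrt\ell$ with $0\le i<N$.

Either $S_g=0$, or $1\le S_g\le N/\gamma^2\le N^3<4^N$, since $\gamma^2\ge1/(nN)$ and $N\ge n$. In the latter case choose $i$ with $4^i\le S_g<4^{i+1}$. In both cases,
$$(\tilde H(g)-1)_+\le\frac{2\sqrt{\ell S_g}}{N\kappa p_g}.$$
Since $\sum_gS_g=\sum_sW_s^2$ and $\kappa\ge1$, equations (7) and (11) give
$$\kappa n\eta\sum_gp_g(\tilde H(g)-1)_+^2\le\frac{4\eta nM\ell}{N^2}\sum_sW_s^2\le20\Gamma. \tag{13}$$
As $H^2\le2+2(\tilde H-1)_+^2$ and $\eta_{j+1}\le\eta$, the second claim holds with constant $42$.

*Clipping.* Write $\tau=\tau_{j+1}\ge2$. Pointwise,
$$|F-\tilde F|\le(\tilde H-\tau)_+\le\frac{(\tilde H-1)_+^2}{4(\tau-1)}\le8n\eta\,(\tilde H-1)_+^2 .$$
By (2) and (13), the expectation of this under $\pi'$ is at most $160\Gamma$. Together with (12), this proves the first claim. ∎

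Let $\bar Q_j$ be the average of $Q_t$ over epoch $j$, with $\bar Q_1$ arbitrary. Define
$$\Phi_j=\max_\pi\big(2B(\pi,\bar Q_j)+J\,\Gamma_j(\pi)\big).$$

**Lemma 5.** *For $j\ge2$, we have $\Phi_j\le\frac J4\Gamma_{j-1}(\bar Q_j)+10J\varepsilon_j$.*

*Proof.* Write $\eta,\gamma,\varepsilon,N,\tau$ for the parameters of epoch $j$, and $\Gamma=\Gamma_{j-1}$. Recall that $\ell/(\eta N)=\varepsilon$. By construction, $G_t(Q_t)=0$. By (8), $W_t(Q_t)\le2$, and
$$|\eta G_t|\le\tfrac14+2\eta\tau\le\tfrac12,\qquad0\le\eta b_t\le\eta\tau+(J+10K)\eta\le\tfrac14 .$$
Lemma 4, (8), and Jensen's inequality give
$$\mathbb E_tG_t(\pi)\ge2B(\pi,Q_t)-K\Gamma(\pi)-K\Gamma(Q_t), \tag{14}$$
$$\eta\,\mathbb E_tG_t(\pi)^2\le2\mathbb E_td_t(\pi)+4n\eta\sum_gp_gH_\pi(g)^2\le2\mathbb E_td_t(\pi)+4K\Gamma(\pi), \tag{15}$$
$$\mathbb E_td_t(Q_t)\le2n\eta\sum_gp_gH_{Q_t}(g)^2\le2K\Gamma(Q_t). \tag{16}$$

*Upper bound on the total gain.* Apply Lemma 3 with no penalty and with gains $G_t+b_t\le1/\eta$. For every $\pi$,
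$$\sum_t(G_t+b_t)(\pi)\le\frac L\eta+\sum_tY_t,\qquad Y_t=2b_t(Q_t)+2\eta\langle Q_t,G_t^2\rangle .$$
Here $0\le\eta Y_t\le1$. By (8), $\sum_\pi Q_t(\pi)\gamma/q_{t,\pi}\le2\varepsilon$. Hence (15) and (16) give
$$\mathbb E_tb_t(Q_t)\le13K\Gamma(Q_t)+2J\varepsilon,\qquad\eta\,\mathbb E_t\langle Q_t,G_t^2\rangle\le8K\Gamma(Q_t).$$
Applying (10) to $\eta Y_t$, we obtain
$$\frac1N\sum_t(G_t+b_t)(\pi)\le84K\Gamma(\bar Q_j)+(8J+2)\varepsilon. \tag{17}$$

*Lower bound on the total gain.* Apply (9) to $-\eta G_t(\pi)$ and the second part of (10) to $\eta d_t(\pi)$. With (15), these give
$$\frac1N\sum_t(G_t+4d_t)(\pi)\ge\frac1N\sum_t\mathbb E_tG_t(\pi)-4K\Gamma(\pi)-9\varepsilon.$$
Add the other two terms of $b_t$ and use (14). The multiples of $\Gamma(\pi)$ cancel, leaving
$$\frac1N\sum_t(G_t+b_t)(\pi)\ge2B(\pi,\bar Q_j)+J\,\Gamma_j(\pi)-K\Gamma(\bar Q_j)-(J+9)\varepsilon. \tag{18}$$
Compare (17) and (18), using $85K=J/4$ and $9J+11\le10J$. ∎

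With these two lemmas we can prove the theorem.

**Proof of Theorem 2.** Average the definition of $\Phi_{j-1}$ over $\pi\sim\bar Q_j$ and use antisymmetry:
$$J\,\Gamma_{j-1}(\bar Q_j)\le\Phi_{j-1}-2B(\bar Q_j,\bar Q_{j-1})=\Phi_{j-1}+2B(\bar Q_{j-1},\bar Q_j)\le\Phi_{j-1}+\Phi_j. \tag{19}$$
Lemma 5 now gives $\Phi_j\le\frac13\Phi_{j-1}+\frac{40}3J\varepsilon_j$. Since $\Gamma_1\equiv2\varepsilon_1$, we have $\Phi_1\le2+2J\varepsilon_1\le34J\varepsilon_1$. Induction, (7), and (19) yield
$$\Phi_j\le40J\varepsilon_j,\qquad\Gamma_{j-1}(\bar Q_j)\le120\,\varepsilon_j. \tag{20}$$

By Lemma 2 and $|U|\le1$, the conditional rank regret in a round of epoch $j\ge2$ is at most
$$\kappa B(\pi^*,Q_t)+2\,\mathbb E_t\sum_i\gamma_{t,i}.$$
Using $2H\le1+H^2$ and Lemma 4, we have $\mathbb E_t\sum_i\gamma_{t,i}\le3\varepsilon_j+2K\Gamma_{j-1}(Q_t)$. By (20), the conditional regrets in epoch $j$ therefore sum to $O(\kappa N_j\varepsilon_j)$.

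Epoch 1 and the leftover rounds contribute $O(N_1)$. Each epoch length occurs at most twice, so a run of $T'\le T$ rounds contributes
$$O\Big(\kappa\big(\sqrt{n\ell T'}+n\ell\sqrt M\ln T\big)\Big). \tag{21}$$

In the first stage, $\kappa=n$ and $T'\le\lceil3M\ell\rceil$, so (21) is $O(n^2\ell\sqrt M\ln T)$.

If there is a second stage, then $T_0p_g\ge3\ell$ for all $g$. By the multiplicative Chernoff bounds, the count of $\pi^*$ for group $g$ exceeds $2T_0p_g$ with probability at most $e^{-\ell}$. A policy with $\Pr[g_\pi=g]>4p_g$ has count at most $2T_0p_g$ with probability at most $e^{-\ell}$. Outside these events, $\pi^*$ survives and the survivors satisfy (2) with $\kappa=4$. Conditioning on the first stage, we may apply (21) again.

Altogether we used at most $10|\Pi|^2mT$ bounds, so all hold with probability at least $1-1/T$. The conditional regret of a round never exceeds one, so the remaining event contributes at most one. This proves the rank regret bound.

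The algorithm uses feedback only through $\delta$, which compares records from the same group. Its pulls therefore do not depend on the $h_g$.

Finally, in the Gaussian case $\mathbb E[U(r_i)\mid x]=\Psi(f(x_i))$, where $\Psi(s)=\mathbb E\,\mathrm{sgn}(s-f(x_{\pi^*})+\zeta)$ with $\zeta\sim\mathcal N(0,2)$ independent of the slate. The density of $\zeta$ exceeds $1/10$ on $[-2,2]$, so $\Psi'\ge1/5$ on $[-1,1]$. Since $f(x_{t,\pi^*})\ge f(x_{t,a_t})$ in every round, $R^*(T)\le5R^{\rm rank}(T)$. ∎

### B.3 Lower Bounds and Equal Averages

**Proof of Theorem 3.** Split the groups into $k$ blocks of sizes $\lfloor m/k\rfloor$ or $\lceil m/k\rceil$. Draw an instance by choosing independent uniform signs $\sigma_g$ and a uniform $\theta\in\{1,2\}^k$.

A slate consists of two candidates, repeated as needed to fill the $n$ positions. The first has a uniform group, and the second has an independent uniform group from the same block. Each has an independent uniform merit sign $\xi$. A candidate from group $g$ in block $b$ displays two scores: score number $\theta_b$ equals $\xi$, and the other equals $\sigma_g$. Set
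$$r=\xi/2,\qquad y=(\xi+\sigma_g)/2 .$$
The bias is a constant offset for each group, and the feedback is a known function of the scores.

For each $\theta'\in\{1,2\}^k$, include the policy that, in block $b$, chooses the candidate with the larger score number $\theta'_b$, breaking ties toward the first. The policy with $\theta'=\theta$ is optimal on every slate. It is neutral because its choice depends only on the merit signs. Condition (3) holds with $V_0=0$.

Let $E_t$ be the event that, among rounds $1,\dots,t$, all candidates drawn from the block of round $t$ have distinct groups, ignoring repeated positions. Condition on groups for which $E_t$ holds. The scores seen in this block are then independent uniform signs for either value of $\theta_b$, and the other blocks are independent of $\theta_b$. So $\theta_b$ is uniform given everything the agent has seen.

With probability $1/8$, the two scores rank the current candidates in strictly opposite orders. Any pull then loses $1$ with probability $1/2$. Regret is never negative, so its average over instances is at least $\frac1{16}\sum_{t\le T}\Pr[E_t]$.

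Condition on the current block, whose size $s$ lies in $[4,2m/k]$. The number $X$ of earlier rounds in it is binomial with mean $\mu\le ts/m$. Hence
$$\Pr[E_t^c]\le\frac1s\,\mathbb E\binom{2+2X}2\le\frac{1+5\mu+2\mu^2}s\le\frac14+\frac{5t}m+\frac{4t^2}{mk}.$$
This is at most $5/8$ for $t\le\sqrt{mk}/8$, since $k\le m/4$. Also $\Pr[E_1]\ge3/4$. The theorem follows. ∎

**Proof of Theorem 4.** *Upper bound.* Modify Algorithm 1 as follows. Take $\gamma\in(0,1/2]$, $\eta=\sqrt{\gamma L/(nS)}$, and $\rho_t(\pi)=2\eta\|\hat u_t(\pi)\|^2/\gamma$.

With probability $\gamma$, draw a uniform arm. If its group has appeared on an earlier slate, pull it and call the round an *audit*. In all other cases follow $Q_t$. The overall pull probabilities satisfy $q_{t,i}\ge\bar q_{t,i}/2$. Use the gains
$$G_t(\pi)=1-\frac{\mathbb 1[a_t=\pi(x_t)]}{q_{t,a_t}}(1-y_t)-\frac{\mathbb 1[\text{audit}]}\gamma\,y_t\,\varphi(x_{t,a_t})\cdot\hat u_t(\pi).$$

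For a group not seen before, $\varphi\cdot\hat u_t(\pi)=0$, so skipping its audit introduces no bias. By (3), $\frac1n\sum_i\mathbb E[y_{t,i}\varphi(x_{t,i})]=V_0\bar\varphi+\psi_t$. Therefore
$$\mathbb E_tG_t(\pi)=V(\pi)-V_0+\psi_t\cdot\big(u(\pi)-\hat u_t(\pi)\big).$$
As in (6), the expected maximum absolute value of the last term is $O(\sqrt{L/(t-1)})$. By (1),
$$\mathbb E_t\langle Q_t,G_t^2\rangle\le18n+2A_t/\gamma,\qquad\mathbb E_tG_t(\pi^*)_+^2\le2+2\|\hat u_t(\pi^*)\|^2/\gamma.$$
For every policy, $\|u(\pi)\|^2\le n$ and $\|\varphi\|^2=m$, so $\mathbb E\|\hat u_t(\pi^*)\|^2\le n+m/(t-1)$. The penalty cancels $A_t$ in Lemma 3, and we obtain
$$\mathbb E\sum_t\big(V(\pi^*)-V(Q_t)\big)=O\big(\sqrt{nLS/\gamma}\big).$$

At most $nT$ groups ever appear. The expected number of audits is thus at most $\gamma T'$, where $T'=T\min\{1,nT/m\}$, and each costs at most $2$. Choose $\gamma=\min\{1/2,(nLS/T'^2)^{1/3}\}$. Including the initial rounds, the regret is $O((nLST')^{1/3}+\sqrt{nLS})$. Since $ST'\le2nT^2\Lambda$, the upper bound follows.

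*Lower bound.* Theorem 3 with $k=1$ gives $\Omega(\min\{T,\sqrt m\})$. It remains to prove $\Omega(T^{2/3})$.

Let arms 1 and 2 have uniform groups from the first half of $[m]$, and arms 3 and 4 from the second half. Take $\Delta=T^{-1/3}/16$ and an unknown sign $s$. Arms 1 and 3 return $0$, and arm 4 returns $-1/4$. Arm 2 returns a value in $\{-1/2,0\}$ with mean $-1/4+2s\Delta$, independently of the groups. The bias is $s\Delta$ on the first half and zero on the second, so (3) holds with $V_0=-1/8$.

Let $\Pi$ consist of the policies that always pull arm 1 and always pull arm 3. Arm 3 is optimal when $s=1$, and arm 1 is optimal when $s=-1$. Every suboptimal pull costs at least $\Delta$, and a pull of arm 2 costs at least $1/8$.

If arm 2 is pulled at least $T^{2/3}/4$ times in expectation under $s=1$, we are done. Otherwise, note that only arm 2 is informative and that each of its pulls contributes at most $342\Delta^2$ to the Kullback–Leibler divergence between the two instances. The total divergence is then below $1/2$. By Pinsker's inequality, the laws of the two histories are within total variation distance $1/2$. The two regrets therefore sum to at least $\Delta T/2$. ∎
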